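\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of moment identifiability\\ for mixtures of binary regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the result of Auder, Gassiat and Loum that three cross moments identify a mixture of binary regressions with Gaussian covariates. The regression directions are read from the rank-one matrices of a linear space. The other parameters come from inverting one map of the plane, which is explicit for the probit link and has a scalar Jacobian at the origin for general links. The theorem for general links is obtained in full, with one assumption removed. The probit theorem is false as originally stated, on a null set of parameters. We determine this set exactly and prove the theorem everywhere else. The same argument shortens the asymptotic analysis of the least squares moment estimator.
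\end{abstract}

\section{Introduction}

When a binary response is observed in a population made of several hidden groups, it is natural to give each group its own regression. The likelihood of the resulting mixture may have many local maxima, which makes moment methods attractive. Such methods can only work if the chosen moments determine the parameter.

The purpose of this paper is to prove this identifiability by elementary means. Let $X\sim\mathcal N(0,I_d)$ and $Y\in\{0,1\}$, and let $g$ be a known link function. The model is
\begin{equation}\label{model}
P_\theta(Y=1\mid X=x)=\sum_{k=1}^K\omega_k\,g(\langle\beta_k,x\rangle+b_k),
\end{equation}
where $\theta=(\omega,\beta,b)$ collects nonnegative weights $\omega_k$ of sum $1$, vectors $\beta_k\in\R^d$ and intercepts $b_k\in\R$. The probit link is the standard normal distribution function $\Phi$, whose density we denote by $\varphi$.

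Sedghi, Janzamin and Anandkumar \cite{SJA} recover the lines $\R\beta_k$ from a cross moment of order three, provided that every component contributes to it. Auder, Gassiat and Loum \cite{AGL} state that the first three cross moments determine $K$ and all of $\theta$, globally for the probit link and for small $(\beta_k,b_k)$ for general links. Theirs is the only proof we know. Other identifiability results, such as \cite{LZB}, start from the whole regression function.

The proof in \cite{AGL} imports from \cite{SJA} the Stein identities and a recovery theorem based on the tensor power method. It then integrates by parts to reach the moments of a family of tilted Gaussian laws. These are computed for the probit link, and are otherwise expanded around a point where the map to be inverted is singular.

Our main contribution is a proof that needs none of these tools; see Theorems \ref{thm1} and \ref{thm2} in Section \ref{ident}. It uses a Gaussian change of mean, the rank of a matrix and the inverse function theorem in the plane. The new point is the choice of coordinates. Each component contributes three numbers $a_1,a_2,a_3$ to the moments, and we form
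\[
\left(\frac{\sqrt{a_2^2-a_1a_3}}{a_1},\ \frac{-a_2}{\sqrt{a_2^2-a_1a_3}}\right).
\]
For the probit link this pair equals $(\|\beta_k\|,b_k)/\sqrt{1+\|\beta_k\|^2}$. For a general link it is, to first order, a positive multiple of $(\|\beta_k\|,b_k)$, so the singularity has disappeared.

Our second contribution concerns the estimator of \cite{AGL}. The longest proof of that paper shows that a limiting Hessian is invertible. With the coordinates above, this takes one paragraph; see Theorem \ref{thm3} in Section \ref{estim}.

The probit statement of \cite{AGL} cannot be proved as printed, and we give a counterexample in Section \ref{ident}. Theorem \ref{thm4} in Section \ref{others} lists all the exceptions. Theorems \ref{thm1} and \ref{thm4} together therefore establish that statement for every parameter for which it is true.

Several ingredients are borrowed. We follow \cite{AGL} in finding the directions first, fixing their signs with the first moment, and then treating one component at a time. The determinant under our square root also appears there, as an assumption for asymptotic normality. Formula \eqref{moments} below is that of \cite{SJA}; we rederive it from the classical generating function of the Hermite polynomials. Searching for rank-one matrices in a span is a standard approach to Jennrich's uniqueness theorem \cite{Harshman}, and is applied to sums of ridge functions in \cite{FVD}. For ReLU networks, \cite{ATV} observes that special intercepts cancel a Hermite coefficient, and combines tensors of consecutive orders for this reason.

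The proofs are gathered in Section \ref{proofs}.

\section{Moment identifiability}\label{ident}

Let $e_1,\dots,e_d$ be the canonical basis of $\R^d$. The first three derivatives of $h\mapsto\exp(\langle h,x\rangle-\|h\|^2/2)$ at $h=0$ are the tensors
\begin{gather*}
H_1(x)=x,\qquad H_2(x)=x\otimes x-I_d,\\
H_3(x)=x^{\otimes3}-\sum_{i=1}^d\big(x\otimes e_i\otimes e_i+e_i\otimes x\otimes e_i+e_i\otimes e_i\otimes x\big).
\end{gather*}
The cross moments are $M_j(\theta)=E_\theta[Y H_j(X)]$, $j=1,2,3$. We keep the first two assumptions of \cite{AGL}.
\begin{itemize}
\item[--] (H1) Every weight $\omega_k$ is positive, and the family $(\beta_1,\dots,\beta_K)$ is linearly independent.
\item[--] (H2) The link $g$ is an increasing bijection from $\R$ onto $(0,1)$, of class $C^4$. Moreover $g(-z)=1-g(z)$ for all $z$, and $g'$ is strictly decreasing on $[0,\infty)$.
\end{itemize}
We say that the moments \emph{determine} a quantity if it is the same for all parameters that satisfy (H1) and have these moments, whatever their number of components. Parameters are always compared up to label switching.

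For the probit link, we call component $k$ \emph{critical} if $b_k^2=1+\|\beta_k\|^2$.

\begin{theorem}[Probit identifiability]\label{thm1}
Let $g=\Phi$ and let $\theta$ satisfy (H1). Then $M_1(\theta)$, $M_2(\theta)$, $M_3(\theta)$ determine $K$. If at most one component is critical, they also determine $\theta$.
\end{theorem}

Theorem 1 of \cite{AGL} makes no restriction on critical components, but one is needed. Take $d=K=2$ and the two parameters
\begin{equation}\label{counter}
\begin{aligned}
\omega&=\Big(\frac12,\frac12\Big),& \beta_1&=\frac{(1,1)}{\sqrt7},& \beta_2&=\frac{(1,-1)}{\sqrt7},& b&=\Big(\frac3{\sqrt7},\frac3{\sqrt7}\Big);\\
\omega&=\Big(\frac15,\frac45\Big),& \beta_1&=\frac{(1,2)}{2},& \beta_2&=\frac{(2,-1)}{\sqrt{31}},& b&=\Big(\frac32,\frac6{\sqrt{31}}\Big).
\end{aligned}
\end{equation}
Both satisfy (H1), and formula \eqref{probitmoments} below gives for both
\[
M_1=\tfrac13\varphi(1)\,e_1,\qquad M_2=-\tfrac19\varphi(1)\,I_2,\qquad M_3=0.
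\]
The reason is that critical components do not contribute to $M_3$, so the theorem of \cite{SJA} invoked in \cite{AGL} does not apply to them.

\begin{theorem}[General identifiability]\label{thm2}
Assume (H2) and $g^{(3)}(0)\neq0$. There are $L,B>0$, depending only on $g$, such that $M_1(\theta)$, $M_2(\theta)$, $M_3(\theta)$ determine $K$ and $\theta$ among the parameters satisfying (H1) and
\begin{equation}\label{box}
\|\beta_k\|<L,\qquad |b_k|<B\qquad\text{for all }k.
\end{equation}
\end{theorem}

This is Theorem 2 of \cite{AGL}, without their assumption (H3), a domination condition on the derivatives of $g$. Both theorems are proved in Section \ref{proof12}.

\section{The least squares moment estimator}\label{estim}

\subsection{Definition of the estimator}

Here $K$ is fixed, and $\Theta$ is a compact set of parameters with $K$ components. Dropping the last weight, we view it as a subset of $\R^{K(d+2)-1}$. Stack the entries of $H_1,H_2,H_3$ into one vector $H$, and put $M(\theta)=E_\theta[YH(X)]$. Given independent observations $(X_i,Y_i)$ of law $P_{\theta^\star}$ and a symmetric positive definite matrix $W$, the estimator of \cite{AGL} is
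\[
\widehat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\|\widehat M_n-M(\theta)\|_W^2,
\qquad \widehat M_n=\frac1n\sum_{i=1}^nY_iH(X_i),\qquad \|y\|_W^2=y^TWy.
\]

\subsection{Asymptotic properties}

Let $J$ be the Jacobian matrix of $M$ at $\theta^\star$, and $\Omega$ the covariance matrix of $YH(X)$ under $P_{\theta^\star}$. Set $V=2J^TWJ$ and $\Gamma=4J^TW\Omega WJ$.

\begin{theorem}\label{thm3}
Let $\theta^\star\in\Theta$ satisfy (H1), and assume one of the following.
\begin{itemize}
\item[(a)] $g=\Phi$ and $\theta^\star$ is determined by its moments.
\item[(b)] $g$ is as in Theorem \ref{thm2}, and \eqref{box} holds on $\Theta$ with the constants $L,B$ from its proof.
\end{itemize}
Then, after relabelling, $\widehat\theta_n\to\theta^\star$ almost surely. Suppose also that $\theta^\star$ is interior to $\Theta$ and, in case (a), has no critical component. Then $V$ is invertible and $\sqrt n(\widehat\theta_n-\theta^\star)$ converges in law to $\mathcal N(0,V^{-1}\Gamma V^{-1})$.
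\end{theorem}

This is Theorem 3 of \cite{AGL} with two corrections. Identifiability has to be assumed in (a), since the criterion cannot separate the two parameters in \eqref{counter}. The interiority of $\theta^\star$ is used tacitly in \cite{AGL}. The absence of critical components is their assumption (H4) for the probit link. We need neither (H4) in case (b), nor their assumptions (H3) and (H5). The proof is in Section \ref{proof3}.

\section{Some other identifiability results}\label{others}

We now settle the probit parameters left out of Theorem \ref{thm1}. Put
\[
v_k=\frac{\beta_k}{\sqrt{1+\|\beta_k\|^2}},\qquad t_k=\frac{b_k}{\sqrt{1+\|\beta_k\|^2}}.
\]
This is a bijective change of variables onto $\{\|v_k\|<1\}\times\R$, and component $k$ is critical when $t_k=\pm1$.

\begin{theorem}\label{thm4}
Let $g=\Phi$, and let $\theta$ satisfy (H1) and have at least two critical components.
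\begin{itemize}
\item[(i)] If two critical components have the same $t_k$, in particular if there are three or more of them, the moments do not determine $\theta$.
\item[(ii)] Otherwise, label the two critical components so that $t_1=1$ and $t_2=-1$. Put $m=\omega_1v_1+\omega_2v_2$ and $\varepsilon=\omega_1-\omega_2$. The moments fail to determine $\theta$ if and only if $\varepsilon\ne0$ and both vectors
\[
v_1'=2m/\varepsilon-v_1,\qquad v_2'=-2m/\varepsilon-v_2
\]
have norm less than $1$.
\end{itemize}
\end{theorem}

The proof is in Section \ref{proof4}. No other proof depends on it.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{thm1} and Theorem \ref{thm2}}\label{proof12}

Write $\beta_k=\lambda_k\mu_k$ with $\lambda_k=\|\beta_k\|$ and $\|\mu_k\|=1$. For $Z\sim\mathcal N(0,1)$, let
\[
u(\lambda,b)=E\,g(\lambda Z+b),\qquad G_j=\partial_b^{\,j}u .
\]
The function $u$ is smooth on $\{\lambda\neq0\}$, where it is the convolution of a bounded function with a Gaussian density. Shifting the mean of $X$ by $h$ gives
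\[
E_\theta\big[Ye^{\langle h,X\rangle-\|h\|^2/2}\big]=\sum_{k}\omega_k\,u\big(\lambda_k,\,b_k+\lambda_k\langle\mu_k,h\rangle\big).
\]
Differentiating $j$ times at $h=0$, we obtain
\begin{equation}\label{moments}
M_j=\sum_{k=1}^K a_{jk}\,\mu_k^{\otimes j},\qquad a_{jk}=\omega_k\lambda_k^j\,G_j(\lambda_k,b_k),\qquad j=1,2,3.
\end{equation}

\begin{lemma}\label{lem}
Consider the representations $M_j=\sum_{k=1}^K a_{jk}\mu_k^{\otimes j}$, $j=1,2,3$, in which the $\mu_k$ are linearly independent unit vectors, $a_{1k}>0$ and $(a_{2k},a_{3k})\ne(0,0)$. They all have the same $K$ and the same number $c$ of indices with $a_{3k}=0$. If $c\le1$, the representation is unique up to order.
\end{lemma}

\begin{proof}
Contracting $M_3$ with $x\in\R^d$ gives the matrix $T(x)=\sum_k a_{3k}\langle\mu_k,x\rangle\,\mu_k^{\otimes2}$. The numbers $\langle\mu_k,x\rangle$ can be chosen freely. Hence $S_0=\{T(x):x\in\R^d\}$ is the span of the $\mu_k^{\otimes2}$ with $a_{3k}\neq0$, and has dimension $K-c$. The rank of $\sum_k s_k\mu_k^{\otimes2}$ is the number of nonzero $s_k$, so $K$ is the largest rank in $S=S_0+\R M_2$. This gives $K$ and $c$.

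If $c\le1$, then $S$ is the span of all the $\mu_k^{\otimes2}$, and its rank-one elements give the vectors $\pm\mu_k$. The signs are fixed by the positivity of the coordinates $a_{1k}$ of $M_1$. Linear independence then gives all the $a_{jk}$.
\end{proof}

It remains to pass from the $a_{jk}$ to $(\omega_k,\lambda_k,b_k)$. Let $D=G_2^2-G_1G_3$ and, wherever $G_1>0$ and $D>0$, define
\[
F(\lambda,b)=\Big(\frac{\lambda\sqrt D}{G_1},\ \frac{-G_2}{\sqrt D}\Big).
\]
Since $\Delta_k:=a_{2k}^2-a_{1k}a_{3k}$ equals $\omega_k^2\lambda_k^4D(\lambda_k,b_k)$, we have
\begin{equation}\label{key}
F(\lambda_k,b_k)=\Big(\frac{\sqrt{\Delta_k}}{a_{1k}},\ \frac{-a_{2k}}{\sqrt{\Delta_k}}\Big),
\qquad \omega_k=\frac{a_{1k}}{\lambda_kG_1(\lambda_k,b_k)}.
\end{equation}
So in each theorem it suffices to check that Lemma \ref{lem} applies and that $F$ is defined and injective.

\subsubsection{End of the proof of Theorem \ref{thm1}}

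Put $s=\sqrt{1+\lambda^2}$ and $t=b/s$. If $Z'$ is an independent copy of $Z$, then $u(\lambda,b)=P(Z'-\lambda Z\le b)=\Phi(t)$. Therefore
\begin{equation}\label{probit}
(G_1,G_2,G_3)=\varphi(t)\Big(\frac1s,\,-\frac t{s^2},\,\frac{t^2-1}{s^3}\Big),\qquad
D=\frac{\varphi(t)^2}{s^4},\qquad
F(\lambda,b)=\frac{(\lambda,b)}{\sqrt{1+\lambda^2}}.
\end{equation}
Lemma \ref{lem} thus applies to every parameter satisfying (H1), with $c$ the number of critical components, and $F$ is injective. \qed

\subsubsection{End of the proof of Theorem \ref{thm2}}

First, $u$ is $C^4$ on the strip $|b|<1$, including at $\lambda=0$. Indeed, write $g=g_0+g_1$, where $g_0$ is $C^4$ with compact support and $g_1$ is bounded and vanishes on $[-2,2]$. For $g_0$, differentiate under the expectation. For $g_1$ and $\lambda\ne0$, differentiate the Gaussian density: each partial derivative of order $r$ has the form $\lambda^{-r}E[g_1(\lambda Z+b)R(Z)]$ with $R$ a polynomial. Only $|Z|>1/|\lambda|$ contributes, so as $\lambda\to0$ this tends to $0$ faster than any power of $\lambda$, uniformly in $|b|<1$. The contribution of $g_1$ is therefore smooth across $\lambda=0$.

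By (H2), $g'$ has a positive maximum at $0$. Thus $g''(0)=0$, and $g^{(3)}(0)$, being nonzero, equals $-\kappa^2g'(0)$ for some $\kappa>0$. As $u(0,b)=g(b)$ and $u$ is even in $\lambda$, we have at the origin
\[
(G_1,G_2,G_3)=g'(0)\,(1,0,-\kappa^2),\qquad \sqrt D=\kappa g'(0),\qquad \nabla G_2=g'(0)\,(0,-\kappa^2).
\]
Hence $F$ is $C^1$ near the origin, and its Jacobian matrix at the origin is $\kappa I_2$. By the inverse function theorem and continuity, there is a rectangle $(-L,L)\times(-B,B)$ on which $G_1>0>G_3$ and $F$ is injective with invertible Jacobian. Under (H1) and \eqref{box}, Lemma \ref{lem} then applies with $c=0$. \qed

\subsection{Proof of Theorem \ref{thm3}}\label{proof3}

\emph{Consistency.} By the definition of $\widehat\theta_n$ and the law of large numbers, almost surely
\[
\|M(\widehat\theta_n)-M(\theta^\star)\|_W\le2\|\widehat M_n-M(\theta^\star)\|_W\to0 .
\]
The map $M$ is continuous by dominated convergence, so any limit point $\theta$ of $\widehat\theta_n$ has the same moments as $\theta^\star$. The space $S$ built from these moments in Lemma \ref{lem} contains a matrix of rank $K$. Formula \eqref{moments} holds for $\theta$ once the terms with $\beta_k=0$ are omitted, so the range of this matrix lies in the span of the $K$ vectors $\omega_k\beta_k$. Thus $\theta$ satisfies (H1), and equals $\theta^\star$ up to labels. Since $\Theta$ is compact, consistency follows.

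\medskip\noindent
\emph{Invertibility of $V$.} By \eqref{moments}, $M$ is smooth near $\theta^\star$, and we must show that $J$ is injective. Let a dot denote the derivative at $\theta^\star$ along a vector of $\ker J$. Fix $k$, and fix $x$ such that, at $\theta^\star$, $\langle\mu_k,x\rangle=1$ and $\langle\mu_l,x\rangle=0$ for $l\neq k$. In
\[
T(x)x=\sum_l a_{3l}\langle\mu_l,x\rangle^2\mu_l
\]
the terms $l\ne k$ vanish to second order, so differentiation gives $a_{3k}\dot\mu_k\in\R\mu_k$. Now $a_{3k}\neq0$, and $\dot\mu_k\perp\mu_k$ because $\|\mu_k\|=1$. Hence $\dot\mu_k=0$ for every $k$. Then \eqref{moments} gives $\sum_k\dot a_{jk}\mu_k^{\otimes j}=0$, so all the $\dot a_{jk}$ vanish. The Jacobian of $F$ is invertible, by \eqref{probit} in case (a) and by the choice of $L,B$ in case (b). Therefore \eqref{key} gives $\dot\lambda_k=\dot b_k=\dot\omega_k=0$.

\medskip\noindent
\emph{Limit law.} This is the usual argument for moment estimators \cite{Hansen}. Relabelling does not change the criterion, so for large $n$ the relabelled $\widehat\theta_n$ is an interior minimizer. Thus $J_n^TW(\widehat M_n-M(\widehat\theta_n))=0$, where $J_n$ is the Jacobian of $M$ at $\widehat\theta_n$. Also $M(\widehat\theta_n)-M(\theta^\star)=\bar J_n(\widehat\theta_n-\theta^\star)$, where $\bar J_n$ is the average of the Jacobian on the segment $[\theta^\star,\widehat\theta_n]$. Both matrices tend to $J$, so for large $n$
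\[
\sqrt n(\widehat\theta_n-\theta^\star)=(J_n^TW\bar J_n)^{-1}J_n^TW\,\sqrt n\big(\widehat M_n-M(\theta^\star)\big).
\]
The central limit theorem and Slutsky's lemma conclude the proof. \qed

\subsection{Proof of Theorem \ref{thm4}}\label{proof4}

By \eqref{moments} and \eqref{probit},
\begin{equation}\label{probitmoments}
(M_1,M_2,M_3)=\sum_k\omega_k\varphi(t_k)\,\big(v_k,\ -t_k\,v_k^{\otimes2},\ (t_k^2-1)\,v_k^{\otimes3}\big).
\end{equation}

(i) Suppose $t_1=t_2=\pm1$. These two components enter \eqref{probitmoments} only through $\omega_1v_1^{\otimes j}+\omega_2v_2^{\otimes j}$, $j=1,2$. Put $w=\omega_1+\omega_2$, $\bar v=(\omega_1v_1+\omega_2v_2)/w$ and $y=\sqrt{\omega_1\omega_2}\,(v_1-v_2)/w$. For $0<p<1$, the vectors
\[
\bar v+\sqrt{(1-p)/p}\;y,\qquad \bar v-\sqrt{p/(1-p)}\;y,
\]
with weights $wp$ and $w(1-p)$, give the sums $w\bar v$ and $w(\bar v^{\otimes2}+y^{\otimes2})$, whatever $p$ is. The value $p=\omega_1/w$ gives back $\theta$. Nearby values give infinitely many parameters that satisfy (H1) and have the same moments.

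(ii) By Lemma \ref{lem}, every parameter satisfying (H1) with the same moments has exactly two critical components. The rank-one elements of $S_0$ give the lines $\R\mu_k$, $k\ge3$. As $x$ ranges over the vectors orthogonal to these lines, $M_2x$ ranges over the plane spanned by $\mu_1,\mu_2$, which is therefore determined. For $k\geq3$, choose $x$ orthogonal to this plane and to the other lines, but not to $\mu_k$. Then $\langle M_j,x^{\otimes j}\rangle=a_{jk}\langle\mu_k,x\rangle^j$. This gives the sign of $\mu_k$ and the $a_{jk}$, hence the whole component $k$ by \eqref{key}.

After subtracting these components, what remains is the knowledge of $\omega_1+\omega_2$, of $m$, and of
\[
N=\omega_1v_1^{\otimes2}-\omega_2v_2^{\otimes2}.
\]
Since $N$ is indefinite, any competing critical pair also has opposite values of $t_k$. The equation $Nx=m$ is equivalent to $\langle v_1,x\rangle=1$, $\langle v_2,x\rangle=-1$, and any solution gives $\varepsilon=\langle m,x\rangle$. So both weights are determined.

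If $\varepsilon=0$, then $2N=m\otimes(v_1-v_2)+(v_1-v_2)\otimes m$. As $m\ne0$, this determines $v_1-v_2$, and hence $v_1$ and $v_2$.

If $\varepsilon\ne0$, the identity
\[
m^{\otimes2}-\varepsilon N=\omega_1\omega_2\,(v_1+v_2)^{\otimes2}
\]
shows that, given $m$, knowing $N$ is the same as knowing the nonzero vector $v_1+v_2$ up to sign. Each sign gives exactly one pair, namely $(v_1,v_2)$ or $(v_1',v_2')$. These pairs are distinct, and both span the range of $N$. The second one therefore defines another parameter satisfying (H1) precisely when $\|v_1'\|<1$ and $\|v_2'\|<1$. It is not a relabelling of $\theta$, because $t_1\ne t_2$. \qed

\end{document}
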